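\documentclass[11pt]{amsart}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,mathpartir}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}

\newcommand{\dcalc}{\ensuremath{\mathtt{d}}}
\newcommand{\prdef}[4]{[#1\doteq#2,#3:#4]}
\newcommand{\injl}[2]{[#1,{:}\,#2]}
\newcommand{\injr}[2]{[{:}\,#1,#2]}
\newcommand{\case}[2]{[#1\,?\,#2]}
\newcommand{\eqv}{=_{\lambda}}
\newcommand{\crd}{\rightsquigarrow}
\newcommand{\er}[1]{\lfloor#1\rfloor}
\newcommand{\nrm}[1]{\lVert#1\rVert}
\newcommand{\SN}{\mathcal{S}}
\newcommand{\Red}{\mathcal{R}}
\newcommand{\rl}[1]{\ensuremath{(\mathit{#1})}}

\begin{document}

\title[Short proofs for the lambda-typed system d]
{Short proofs for the lambda-typed system d\\ by erasing negation}
\author{Claude}
\date{Autonomous unpublished manuscript}

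\begin{abstract}
We give short, self-contained proofs of the main properties of Weber's
lambda-typed system \dcalc: confluence, subject reduction, uniqueness of types
up to conversion, strong normalization of typable expressions, and consistency
in the empty context. The main simplification concerns strong normalization.
Negation steps terminate on their own, and they disappear when negation signs
are erased and dual operators are identified. All other steps are simulated in
a calculus with three reduction rules, to which Tait's method applies in its
textbook form. The same division of the steps gives confluence without explicit
substitutions.
\end{abstract}

\maketitle

\section{Introduction and Overview}

In a lambda-typed system a single binder forms both functions and their types.
Such systems go back to the Automath project~\cite{Ned73,dG93}. Weber's system
\dcalc~\cite{Web20} has the axiom $\tau:\tau$ and adds existential abstraction,
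products, sums, and a negation that is computed by the double negation and
De~Morgan laws. Weber proves the following five properties. We prove them again,
for the whole system and with reduction allowed at every position.
\begin{itemize}
\item Reduction is confluent on all expressions (Theorem~\ref{confl}).
\item Reduction preserves types (Theorem~\ref{sr}).
\item In a given context, any two types of an expression are congruent
(Theorem~\ref{unique}).
\item Every expression typable in some context is strongly normalizing
(Theorem~\ref{sn}).
\item No expression has type $[x:\tau]x$ in the empty context
(Theorem~\ref{cons}).
\end{itemize}

The long arguments in~\cite{Web20} are those for confluence and strong
normalization. The first passes through a calculus of explicit substitutions.
For the second, negation appeared to rule out the usual notion of reducibility.
Weber therefore extends van Daalen's computable expressions~\cite{vD80} and
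verifies four computability conditions operator by operator.

Our starting point is that reducibility need not deal with negation at all.
A negation step only moves or deletes negation signs and exchanges an operator
with its dual, and dual operators behave identically under application and
projection. If we erase the signs and identify the duals, a negation step
becomes an equality, while every other step remains a reduction. Since negation
steps terminate, it is enough to normalize the erased expression. We also erase
injections and protected definitions to pairs, and let a case distinction take
either branch. Three reduction rules are left, and reducibility for them is
defined in one line.

Section~\ref{definition} recalls the system, and Section~\ref{examples}
motivates the proof with two examples. Section~\ref{properties} contains the
proofs. They use no result of~\cite{Web20}; the only theorems quoted are the
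lemmas of Newman and of Hindley and Rosen. Section~\ref{related} compares the
argument with earlier work and names the sources of its techniques.

\section{Definition}\label{definition}

The system is that of~\cite[Section~2]{Web20}. Rules of the same shape are
written as one scheme.

\subsection{Basic definitions}

\begin{defi}[Expressions]
An expression is a variable $x$, a \emph{negation} $\neg a$, an elimination, or
an introduction. The \emph{eliminations} are the application $(a\,b)$ and the
projections $a.1$, $a.2$. The \emph{introductions} are
\begin{itemize}
\item the constant $\tau$;
\item the universal and existential abstractions $[x:a]b$ and $[x!a]b$;
\item the product $[a,b]$ and the sum $[a+b]$;
\item the protected definition $\prdef{x}{a}{b}{c}$, the injections
$\injl{a}{b}$ and $\injr{a}{b}$, and the case distinction $\case{a}{b}$.
\end{itemize}
We write $[x\diamond a]b$ for either abstraction and $[a\oplus b]$ for a product
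or a sum. The index $i$ ranges over $1,2$. The immediate subexpressions of an
expression are its \emph{components}.
\end{defi}

The scope of $x$ is $b$ in $[x\diamond a]b$, and $c$ in $\prdef{x}{a}{b}{c}$.
Expressions are taken up to renaming of bound variables, and bound names are
always chosen fresh. We write $a[b/x]$ for capture-avoiding substitution and
$a\sigma$ for the result of a simultaneous substitution $\sigma$.

\subsection{Reduction and congruence}

\begin{defi}[Reduction, congruence]
A step $\to_\beta$ or $\to_\nu$ applies an axiom of the corresponding group in
Table~\ref{red.rules} at any position. The union of these relations is $\to$,
its reflexive and transitive closure is $\to^*$, and the equivalence it
generates is \emph{congruence}, written $\eqv$. The \emph{pattern} of a redex
consists of the operators displayed on the left of its axiom. Its
\emph{parameters} are the subexpressions that the letters $a,b,\ldots$ stand for.
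\end{defi}

\begin{table}[htb]
\fbox{\begin{minipage}{0.95\textwidth}
\[
\begin{array}{l@{\qquad}l@{\qquad}l}
(\beta)&([x\diamond a]b\;c)\to b[c/x]\\
&(\case{a}{b}\,\injl{c}{d})\to(a\,c)&(\case{a}{b}\,\injr{c}{d})\to(b\,d)\\
&\prdef{x}{a_1}{a_2}{c}.i\to a_i&[a_1\oplus a_2].i\to a_i\\[2mm]
(\nu)&\neg\neg a\to a&\neg k\to k\\
&\neg[a,b]\to[\neg a+\neg b]&\neg[a+b]\to[\neg a,\neg b]\\
&\neg[x:a]b\to[x!a]\neg b&\neg[x!a]b\to[x:a]\neg b
\end{array}
\]
\end{minipage}}
\smallskip
\caption{Reduction axioms. Here $k$ is $\tau$, a protected definition, an
injection, or a case distinction; it abbreviates that operator applied to
parameters.}\label{red.rules}
\end{table}

Both kinds of step are preserved by substitution. Moreover, a step from $c$ to
$c'$ gives zero or more steps of the same kind from $a[c/x]$ to $a[c'/x]$. Hence
substitution respects $\eqv$ in both arguments.

\subsection{Typing and validity}

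\begin{defi}[Typing, validity]
A context $\Gamma$ is a finite list of declarations $x:a$ of distinct variables.
The relation $\Gamma\vdash a:b$ is generated by Table~\ref{typ.rules}. All rules
but the first four are called \emph{operator rules}. We call $a$ \emph{valid} in
$\Gamma$, and write $\Gamma\vdash a$, if it has a type there. A context is
\emph{well-formed} if each declared type is valid in the part of the context
that precedes it.
\end{defi}

\begin{table}[htb]
\fbox{\begin{minipage}{0.95\textwidth}\small
\begin{mathpar}
\rl{ax}\;\vdash\tau:\tau
\and
\rl{start}\;\dfrac{\Gamma\vdash a:b}{\Gamma,x:a\vdash x:a}
\and
\rl{weak}\;\dfrac{\Gamma\vdash a:b\quad\Gamma\vdash c:d}{\Gamma,x:c\vdash a:b}
\and
\rl{conv}\;\dfrac{\Gamma\vdash a:b\quad b\eqv c\quad\Gamma\vdash c:d}
{\Gamma\vdash a:c}
\and
\rl{abs}\;\dfrac{\Gamma,x:a\vdash b:c}{\Gamma\vdash[x\diamond a]b:[x:a]c}
\and
\rl{appl}\;\dfrac{\Gamma\vdash a:[x:c]d\quad\Gamma\vdash b:c}
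{\Gamma\vdash(a\,b):d[b/x]}
\and
\rl{def}\;\dfrac{\Gamma\vdash a:b\quad\Gamma\vdash c:d[a/x]\quad
\Gamma,x:b\vdash d:e}{\Gamma\vdash\prdef{x}{a}{c}{d}:[x!b]d}
\and
\rl{ch_I}\;\dfrac{\Gamma\vdash a:[x!b]c}{\Gamma\vdash a.1:b}
\and
\rl{ch_B}\;\dfrac{\Gamma\vdash a:[x!b]c}{\Gamma\vdash a.2:c[a.1/x]}
\and
\rl{prd}\;\dfrac{\Gamma\vdash a:c\quad\Gamma\vdash b:d}
{\Gamma\vdash[a\oplus b]:[c,d]}
\and
\rl{pr}\;\dfrac{\Gamma\vdash a:[b_1,b_2]}{\Gamma\vdash a.i:b_i}
\and
\rl{inj_L}\;\dfrac{\Gamma\vdash a:b\quad\Gamma\vdash c:d}
{\Gamma\vdash\injl{a}{c}:[b+c]}
\and
\rl{inj_R}\;\dfrac{\Gamma\vdash a:b\quad\Gamma\vdash c:d}
{\Gamma\vdash\injr{c}{a}:[c+b]}
\and
\rl{case}\;\dfrac{\Gamma\vdash a:[x:c_1]d\quad\Gamma\vdash b:[y:c_2]d\quad
\Gamma\vdash d:e}{\Gamma\vdash\case{a}{b}:[z:[c_1+c_2]]d}
\and
\rl{neg}\;\dfrac{\Gamma\vdash a:b}{\Gamma\vdash\neg a:b}
\end{mathpar}
\end{minipage}}
\smallskip
\caption{Type rules. By the convention on bound names, $x,y,z$ are not free in
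$d$ in the rule for case distinctions.}\label{typ.rules}
\end{table}

\section{Examples}\label{examples}

\subsection{Negation steps}
Consider the reduction
\[
\neg[x:\tau][x,\neg x]\;\to_\nu\;[x!\tau]\neg[x,\neg x]
\;\to_\nu\;[x!\tau][\neg x+\neg\neg x]\;\to_\nu\;[x!\tau][\neg x+x].
\]
If we drop the negation signs, read $!$ as a colon, and read $+$ as a comma,
then all four expressions become $[x:\tau][x,x]$. The erasure of
Section~\ref{normalization} does exactly this.

\subsection{Pairs and functions}
We have $\vdash\prdef{x}{\tau}{\tau}{\tau}:[x!\tau]\tau$ and
$\vdash[x!\tau]\tau:[x:\tau]\tau$. So an expression that can be projected may
have a type that can be applied. We shall give an expression and its type the
same simple type, called their norm. One norm $[A,B]$ must therefore serve as
both $A\times B$ and $A\to B$. This does no harm to reducibility: we impose the
usual conditions for both.

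\section{Properties}\label{properties}

\subsection{Confluence}\label{confluence}

We use two facts about abstract relations~\cite[3.1.25 and 3.3.5]{Bar84}.
\emph{Newman's lemma}: a terminating, locally confluent relation is confluent.
\emph{The Hindley--Rosen lemma}: the union of two confluent relations $\to_1$
and $\to_2$ is confluent if they commute, that is, if $a\to_1^*b$ and
$a\to_2^*c$ imply $b\to_2^*d$ and $c\to_1^*d$ for some $d$.

\begin{lem}[Negation steps]\label{nu}
The relation $\to_\nu$ is terminating and confluent.
\end{lem}
\begin{proof}
Put $w(\neg a)=2w(a)$, and let the weight $w$ of any other expression be $1$
plus the sum of the weights of its components. Weights are positive. Every
$\nu$-axiom lowers the weight, and hence so does every $\nu$-step.

We check local confluence. Each parameter occurs exactly once on each side of a
$\nu$-axiom. So two steps commute if their redexes are disjoint or one lies in a
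parameter of the other. The only other case of distinct redexes is $\neg\neg a$
where $\neg a$ is itself a redex, with contractum $b$. The two results are $a$
and $\neg b$, and we claim that $\neg b\to_\nu^*a$. If $a$ is a negation, then
$\neg b=a$. If $a$ is of the form $k$, then $\neg b=\neg k\to_\nu a$. Otherwise
the dual De~Morgan axiom turns $\neg b$ into $a$ with $\neg\neg$ in front of one
or two components, and these signs cancel. Now apply Newman's lemma.
\end{proof}

\begin{lem}[Confluence of $\to_\beta$]\label{beta}
The relation $\to_\beta$ is confluent.
\end{lem}
\begin{proof}
We follow Takahashi~\cite{Tak95}. Define $\Rightarrow$ inductively by two
clauses. First, $a\Rightarrow b$ if $b$ arises by replacing each component of
$a$ by a $\Rightarrow$-reduct; this includes $x\Rightarrow x$ and
$\tau\Rightarrow\tau$. Second, $a\Rightarrow b$ if $a$ is a $\beta$-redex and
$b$ is the right side of its axiom with each parameter replaced by a
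$\Rightarrow$-reduct. Then
${\to_\beta}\subseteq{\Rightarrow}\subseteq{\to_\beta^*}$. Induction on
$a\Rightarrow a'$, using $b[d/y][c/x]=b[c/x][d[c/x]/y]$ for fresh $y$, shows that
\begin{equation}\label{par}
a\Rightarrow a'\text{ and }c\Rightarrow c'\quad\text{imply}\quad
a[c/x]\Rightarrow a'[c'/x].
\end{equation}
For a $\beta$-redex $a$, let $a^\circ$ be the right side of its axiom with
$^\circ$ applied to the parameters. For any other $a$, let $a^\circ$ be $a$ with
$^\circ$ applied to the components.

We show by induction on $a$ that $a\Rightarrow b$ implies
$b\Rightarrow a^\circ$. If $a$ is not a $\beta$-redex, apply the inductive
hypothesis to the components. If $a\Rightarrow b$ holds by the second clause,
apply it to the parameters and use~\eqref{par}. There remains a redex $a$ reduced
by the first clause. The operators of its pattern below the root are
introductions, which $\Rightarrow$ preserves. So $b$ is a redex for the same
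axiom, with $\Rightarrow$-reduced parameters, and the inductive hypothesis and
the second clause give $b\Rightarrow a^\circ$. Thus $\Rightarrow$ has the diamond
property, and $\to_\beta$ is confluent.
\end{proof}

\begin{thm}[Confluence]\label{confl}
The relation $\to$ is confluent. Hence congruent expressions have a common
reduct.
\end{thm}
\begin{proof}
Let $a\to_\nu b$ and $a\to_\beta c$. We claim that $b\to_\beta d$, in exactly
one step, and $c\to_\nu^*d$ for some $d$. No $\beta$-pattern contains a negation
and no $\nu$-pattern contains an elimination. So either the redexes are
disjoint, and the claim is clear, or one lies in a parameter of the other. If
the $\beta$-redex is the inner one, the $\nu$-step keeps exactly one copy of it
and the steps commute. If the $\nu$-redex is the inner one, contract the outer
redex in $b$ to obtain $d$. Contracting all copies of the $\nu$-redex in $c$,
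which may have undergone a substitution, also gives $d$.

By induction the claim holds with $a\to_\nu^*b$ in place of $a\to_\nu b$. A
second induction shows that $\to_\nu$ and $\to_\beta$ commute. Conclude by
Lemmas~\ref{nu} and~\ref{beta} and the Hindley--Rosen lemma.
\end{proof}

An introduction reduces only inside its components, so we obtain the following.

\begin{cor}[Injectivity]\label{inj}
Congruent introductions have the same operator and congruent components. No
introduction is congruent to a variable.
\end{cor}

\subsection{Properties of typing}\label{typing}

This subsection follows the usual treatment of pure type
systems~\cite[Section~5.2]{Bar92}. The proof of strong normalization does not
depend on it.

\begin{lem}[Contexts]\label{ctx}\hfill
\begin{enumerate}
\item If $\Gamma\vdash a:b$, then $\Gamma$ declares all free variables of $a$ and
$b$. Whenever $\Gamma=(\Gamma_1,x:c,\Gamma_2)$, the derivation has a proper
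subderivation of some $\Gamma_1\vdash c:e$. In particular $\Gamma$ is
well-formed.
\item If $\Delta$ is well-formed, then $\Delta\vdash\tau:\tau$, and
$\Delta\vdash x:c$ for each $x:c$ in $\Delta$.
\end{enumerate}
\end{lem}
\begin{proof}
Part (1) is an induction on the derivation: only \rl{start} and \rl{weak} add a
declaration, and they have the required premise. Part (2) follows from \rl{ax}
or \rl{start} by repeated use of \rl{weak}.
\end{proof}

\begin{lem}[Substitution]\label{sub}
Let $\Delta$ be well-formed and let $\Delta\vdash x\sigma:c\sigma$ for each $x:c$
in $\Gamma$. Then $\Gamma\vdash a:b$ implies $\Delta\vdash a\sigma:b\sigma$. In
particular, declared variables may be renamed, and:
\begin{enumerate}
\item if $\Gamma\vdash a:b$, then $\Delta\vdash a:b$ for every well-formed
$\Delta$ containing the declarations of $\Gamma$;
\item if $\Gamma,x:c\vdash a:b$ and $\Gamma\vdash d:c$, then
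$\Gamma\vdash a[d/x]:b[d/x]$;
\item if $\Gamma,x:c\vdash a:b$, $c\eqv c'$, and $\Gamma\vdash c'$, then
$\Gamma,x:c'\vdash a:b$.
\end{enumerate}
\end{lem}
\begin{proof}
Use induction on the height of the derivation. The case \rl{ax} is
Lemma~\ref{ctx}(2), \rl{start} is the assumption, and \rl{weak} is the inductive
hypothesis for its first premise. For any other rule, apply the inductive
hypothesis to the premises and then the same rule. If a premise has context
$\Gamma,x:c$, first obtain $\Delta\vdash c\sigma$ from Lemma~\ref{ctx}(1) and the
inductive hypothesis. For fresh $y$, the context $\Delta,y:c\sigma$ and the
substitution $\sigma[x\mapsto y]$ then satisfy the assumption, by \rl{weak} and
\rl{start}.

For (2) take $\sigma=[d/x]$, and for (1) and (3) the identity. The assumption
follows from Lemma~\ref{ctx}, together in (3) with $\Gamma,x:c'\vdash x:c$, which
holds by \rl{start}, \rl{weak}, and \rl{conv}.
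\end{proof}

\begin{lem}[Generation]\label{gen}
Let $\Gamma\vdash a:b$. If $a=\tau$, then $b\eqv\tau$. If $a$ is a variable, then
$b$ is congruent to its declared type. Otherwise some $\Gamma\vdash a:b'$ with
$b'\eqv b$ is the conclusion of an operator rule with derivable premises.
\end{lem}
\begin{proof}
Use induction on the derivation. For \rl{conv}, use transitivity of $\eqv$. For
\rl{weak}, move the premises given by the inductive hypothesis to the larger
context by Lemma~\ref{sub}(1). The other cases are immediate.
\end{proof}

In particular $\Gamma\vdash[a\oplus b]$ implies $\Gamma\vdash a$ and
$\Gamma\vdash b$, and $\Gamma\vdash[x\diamond a]b$ implies $\Gamma,x:a\vdash b$
and hence $\Gamma\vdash a$.

\begin{lem}[Validity of types]\label{valid}
If $\Gamma\vdash u:t$, then $\Gamma\vdash t$.
\end{lem}
\begin{proof}
Use induction on the derivation. For the first four rules and \rl{neg}, the claim
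follows from the premises, the inductive hypothesis, and \rl{weak}. For
\rl{abs}, \rl{def}, \rl{prd}, and the injections, $t$ is an abstraction, product,
or sum whose components are valid by a premise or the inductive hypothesis;
apply \rl{abs} or \rl{prd}. For an elimination, the type in the first premise is
valid, hence so are its components. The type $t$ is one of them, or an instance
of one covered by Lemma~\ref{sub}(2); for \rl{ch_B} this uses
$\Gamma\vdash a.1:b$. For \rl{case}, $c_1$ and $c_2$ are components of valid
types and $d$ is valid; apply \rl{prd}, \rl{weak}, and \rl{abs}.
\end{proof}

\begin{thm}[Subject reduction]\label{sr}
If $\Gamma\vdash u:t$ and $u\to^*u'$, then $\Gamma\vdash u':t$.
\end{thm}
\begin{proof}
It suffices to treat one step, by induction on $u$. By Lemma~\ref{valid} and
\rl{conv}, we need only give $u'$ a type congruent to $t$. By generation we may
thus assume that $\Gamma\vdash u:t$ is the conclusion of an operator rule.

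Suppose that the step is inside a component. If this is the domain $a$ of an
abstraction, its reduct $a'$ is valid by the inductive hypothesis, and
Lemma~\ref{sub}(3) moves the premise to $\Gamma,x:a'$. Any other component is the
subject of a premise, to which we apply the inductive hypothesis. The remaining
premises are kept, except that in \rl{def} the second may have to be converted
to the type $d[a'/x]$ or $d'[a/x]$, which is valid by Lemma~\ref{sub}(2). The
same rule now gives $u'$ a type congruent to $t$.

Suppose that the step is at the root. We apply generation and
Corollary~\ref{inj} to the premises, omitting $\Gamma\vdash$.
\begin{itemize}
\item Let $u=([x\diamond a]b\;c)$, with premises $[x\diamond a]b:[x:a']d'$ and
$c:a'$. Then $\Gamma,x:a\vdash b:d$ with $a\eqv a'$ and $d\eqv d'$. So $c:a$ by
\rl{conv}, and Lemma~\ref{sub}(2) gives $b[c/x]:d[c/x]$, where $d[c/x]\eqv t$.
\item Let $u=(\case{a}{b}\,\injl{c}{e})$. Then $a:[x:c_1]d$ and $c:c_0$, where
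$[c_0+e]\eqv[c_1+c_2]$ for some $c_2$, $x$ is not free in $d$, and $d\eqv t$. As
$c_1$ is valid, $c:c_1$ by \rl{conv}. Hence $(a\,c):d$. The right injection is
symmetric.
\item Let $u=v.i$ with $v=\prdef{x}{a}{c}{d}$. Then $a:b$ and $c:d[a/x]$, and the
type of $v$ is congruent to $[x!b]d$. So the rule is \rl{ch_I} with $t\eqv b$,
or \rl{ch_B} with $t\eqv d[v.1/x]\eqv d[a/x]$.
\item Let $u=[a_1\oplus a_2].i$. Then $a_1:c_1$ and $a_2:c_2$, and the type of
$[a_1\oplus a_2]$ is congruent to $[c_1,c_2]$. So the rule is \rl{pr} and
$t\eqv c_i$.
\item Let $u=\neg v$, with premise $v:t$. If $u'=v$ we are done, and if
$v=\neg u'$ generation suffices. For a De~Morgan axiom, take the premises of
\rl{abs} or \rl{prd} for $v$, apply \rl{neg} to them, and use the same rule for
the dual operator. This does not change the type.\qedhere
\end{itemize}
\end{proof}

\begin{thm}[Uniqueness of types]\label{unique}
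If $\Gamma\vdash u:t$ and $\Gamma\vdash u:t'$, then $t\eqv t'$.
\end{thm}
\begin{proof}
Use induction on $u$, for all $\Gamma$, and apply generation to both typings.
This settles $\tau$ and variables. Otherwise the two rules are the same. This
needs an argument only for $u=a.i$, where by the inductive hypothesis and
Corollary~\ref{inj} the expression $a$ cannot have both an existential type and
a product type. In each rule, the type in the conclusion is built by operators
and substitution from components of $u$, from their types in the premises, and
from components of these types. (The type $e$ in \rl{def} and \rl{case} is not
used.) Corresponding ingredients are congruent by the inductive hypothesis and
Corollary~\ref{inj}.
\end{proof}

\subsection{Strong normalization}\label{normalization}

We erase \dcalc\ into a core calculus, show that the erasure of a valid
expression has a norm, and show that core terms with a norm are strongly
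normalizing.

\begin{defi}[Core calculus, erasure]
\emph{Core terms} are given by
\[
p,q,r::=\tau\mid x\mid[x:p]q\mid[p,q]\mid\case{p}{q}\mid(p\,q)\mid p.i .
\]
A step $\crd$ applies one of the following rules, with $i=1$ or $i=2$, at any
position:
\[
([x:p]q\;r)\crd q[r/x],\qquad
[p_1,p_2].i\crd p_i,\qquad
(\case{p_1}{p_2}\,r)\crd(p_i\;r.i).
\]
The \emph{erasure} $\er{a}$ of an expression is the core term defined by
\begin{gather*}
\er{\neg a}=\er{a},\qquad
\er{[x\diamond a]b}=[x:\er{a}]\er{b},\\
\er{[a\oplus b]}=\er{\injl{a}{b}}=\er{\injr{a}{b}}=[\er{a},\er{b}],\\
\er{\prdef{x}{a}{b}{c}}=\bigl[\,[\er{a},\er{b}],\;[x:\er{a}]\er{c}\,\bigr].1 .
\end{gather*}
It fixes $\tau$ and variables, and commutes with application, projection, and
case distinction.
\end{defi}

The third rule is nondeterministic; we shall not need $\crd$ to be confluent. The
last clause keeps the tag $c$, so that steps inside it are not lost.

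\begin{lem}[Simulation]\label{sim}
We have $\er{a[c/x]}=\er{a}[\er{c}/x]$. If $a\to_\nu b$, then $\er{a}=\er{b}$. If
$a\to_\beta b$, then $\er{a}\crd^+\er{b}$, that is, in at least one step.
\end{lem}
\begin{proof}
The equation follows by induction on $a$. The erasure of an expression contains
the erasure of each component at least once, so it suffices to check the axioms.
The two sides of a $\nu$-axiom have the same erasure. The axiom for abstractions
becomes the first core rule, by the equation. A projection axiom becomes one use
of the second rule, or two for a protected definition. The axioms for case
distinction become
$(\case{p_1}{p_2}\,[r_1,r_2])\crd(p_i\;[r_1,r_2].i)\crd(p_i\,r_i)$.
\end{proof}

\begin{defi}[Norms]
\emph{Norms} are given by $A,B::=\tau\mid[A,B]$. Let $\rho$ be a finite map from
variables to norms. The partial function $\nrm{\cdot}_\rho$ on core terms is
defined by $\nrm{\tau}_\rho=\tau$, $\nrm{x}_\rho=\rho(x)$,
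$\nrm{[p,q]}_\rho=[\nrm{p}_\rho,\nrm{q}_\rho]$, and
\begin{align*}
\nrm{[x:p]q}_\rho&=[A,B]
 &&\text{if }\nrm{p}_\rho=A\text{ and }\nrm{q}_{\rho[x\mapsto A]}=B,\\
\nrm{\case{p_1}{p_2}}_\rho&=[[A_1,A_2],B]
 &&\text{if }\nrm{p_1}_\rho=[A_1,B]\text{ and }\nrm{p_2}_\rho=[A_2,B],\\
\nrm{(p\,q)}_\rho&=B
 &&\text{if }\nrm{p}_\rho=[A,B]\text{ and }\nrm{q}_\rho=A,\\
\nrm{p.i}_\rho&=A_i
 &&\text{if }\nrm{p}_\rho=[A_1,A_2].
\end{align*}
\end{defi}

\begin{lem}[Invariance of norms]\label{norm}\hfill
\begin{enumerate}
\item $\nrm{p}_\rho$ depends only on the values of $\rho$ at the free variables
of $p$, and is defined only if all these values are.
\item If $\nrm{r}_\rho=A$ and $\nrm{q}_{\rho[x\mapsto A]}=B$, then
$\nrm{q[r/x]}_\rho=B$.
\item If $\nrm{p}_\rho=B$ and $p\crd p'$, then $\nrm{p'}_\rho=B$.
\end{enumerate}
\end{lem}
\begin{proof}
Parts (1) and (2) are inductions on $p$ and $q$, the second using (1) under a
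binder. The norm of a term depends on its components only through their norms,
so in (3) it suffices to check the three rules. The first is (2), and the second
is immediate. In the third, $p_i$ has norm $[A_i,B]$ and $r$ has norm
$[A_1,A_2]$, so $(p_i\;r.i)$ has norm $B$.
\end{proof}

For a context $\Gamma$ and an expression $a$, write $\nrm{a}_\Gamma$ for the norm
of $\er{a}$ under $\rho_\Gamma$. Here $\rho_{()}$ is empty, and
$\rho_{\Gamma,x:a}=\rho_\Gamma[x\mapsto\nrm{a}_\Gamma]$ provided that the right
side is defined.

\begin{lem}[Valid expressions have norms]\label{typnorm}
If $\Gamma\vdash u:t$, then $\rho_\Gamma$, $\nrm{u}_\Gamma$, and $\nrm{t}_\Gamma$
are defined, and $\nrm{u}_\Gamma=\nrm{t}_\Gamma$.
\end{lem}
\begin{proof}
Use induction on the derivation, with the letters of Table~\ref{typ.rules}. We
omit the index $\Gamma$. Since erasure commutes with substitution,
Lemma~\ref{norm}(2) applies to substitution in expressions.
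\begin{itemize}
\item \rl{ax} and \rl{neg} are immediate. So are \rl{prd}, \rl{pr}, and the
injection rules, because all their brackets erase to pairs. For \rl{start} and
\rl{weak} use Lemma~\ref{norm}(1).
\item \rl{conv}: Both $b$ and $c$ have norms, by the inductive hypothesis. Their
erasures have a common $\crd^*$-reduct, by Theorem~\ref{confl} and
Lemma~\ref{sim}. So $\nrm{b}=\nrm{c}$ by Lemma~\ref{norm}(3).
\item \rl{abs}: As $\rho_{\Gamma,x:a}$ is defined, so are $\rho_\Gamma$ and
$\nrm{a}$. Both $u$ and $t$ have norm $[\nrm{a},B]$, where
$B=\nrm{b}_{\Gamma,x:a}=\nrm{c}_{\Gamma,x:a}$.
\item \rl{appl}: We have $\nrm{a}=[C,D]$ with $C=\nrm{c}=\nrm{b}$ and
$D=\nrm{d}_{\Gamma,x:c}$. Both $(a\,b)$ and $d[b/x]$ have norm $D$.
\item \rl{def}: Put $B=\nrm{a}=\nrm{b}$ and $D=\nrm{d}_{\Gamma,x:b}$. Then
$\nrm{c}=\nrm{d[a/x]}=D$. So $[a,c]$, $[x:a]d$, and $t=[x!b]d$ all have norm
$[B,D]$, and therefore so does $u$.
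\item \rl{ch_I}, \rl{ch_B}: We have $\nrm{a}=[B,C]$ with $B=\nrm{b}$ and
$C=\nrm{c}_{\Gamma,x:b}$. So $a.1$ has norm $B$, and both $a.2$ and $c[a.1/x]$
have norm $C$.
\item \rl{case}: By Lemma~\ref{norm}(1), $\nrm{a}=[\nrm{c_1},\nrm{d}]$ and
$\nrm{b}=[\nrm{c_2},\nrm{d}]$. Both $u$ and $t$ have norm
$[[\nrm{c_1},\nrm{c_2}],\nrm{d}]$.\qedhere
\end{itemize}
\end{proof}

What remains is Tait's argument~\cite{Tai67}, in the form
of~\cite[Chapter~6]{GLT89}. Let $\SN$ be the set of core terms with no infinite
$\crd$-reduction. Reduction is finitely branching, so each $p\in\SN$ has a
longest reduction, of length $h(p)$. Call a core term \emph{neutral} unless it
has the form $[x:p]q$, $[p,q]$, or $\case{p}{q}$.

\begin{defi}[Reducibility]
Put $\Red_\tau=\SN$ and
\[
\Red_{[A,B]}=\{\,p\mid p.1\in\Red_A,\ \ p.2\in\Red_B,\ \
(p\,r)\in\Red_B\text{ for all }r\in\Red_A\,\}.
\]
Here $p$ ranges over all core terms, with or without a norm.
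\end{defi}

\begin{lem}[Basic properties of reducibility]\label{cr}
For every norm $C$:
\begin{enumerate}
\item $\Red_C\subseteq\SN$.
\item If $p\in\Red_C$ and $p\crd p'$, then $p'\in\Red_C$.
\item If $p$ is neutral and all its one-step reducts are in $\Red_C$, then
$p\in\Red_C$. In particular $\Red_C$ contains all variables.
\item Let $e$ be $(p\,r)$ or $p.i$, where $p$ is not neutral and the components
of $e$ are in $\SN$. If every result of a step at the root of $e$ is in
$\Red_C$, then $e\in\Red_C$.
\end{enumerate}
\end{lem}
\begin{proof}
We prove (1)--(3) together by induction on $C$. They are clear for $\tau$, so let
$C=[A,B]$. For (1), $p.1\in\Red_A\subseteq\SN$ implies $p\in\SN$. For (2), apply
(2) for $A$ and $B$ to $p.i\crd p'.i$ and $(p\,r)\crd(p'\,r)$. For (3), the terms
$p.i$ and $(p\,r)$ are neutral and have no step at the root. The one-step
reducts of $p.i$ are the terms $p'.i$ with $p\crd p'$, so (3) for $A$ and $B$
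gives $p.1\in\Red_A$ and $p.2\in\Red_B$. For $r\in\Red_A$ we obtain
$(p\,r)\in\Red_B$ from (3) for $B$, by induction on $h(r)$: a reduct $(p'\,r)$ is
in $\Red_B$ because $p'\in\Red_C$, and a reduct $(p\,r')$ because $r'\in\Red_A$
and $h(r')<h(r)$.

For (4), use induction on the sum of $h$ over the components of $e$. By (3) it
suffices to show $e'\in\Red_C$ when $e\crd e'$ inside a component. Such a step
keeps the outer operator of $p$. By inspection of the three rules, each result
of a root step of $e'$ is then a $\crd^*$-reduct of a result of a root step of
$e$, and so lies in $\Red_C$ by (2). Hence the inductive hypothesis applies
to~$e'$.
\end{proof}

Part (4) also covers mismatched eliminations such as $([p,q]\;r)$ and
$([x:p]q).1$, which have no root step. This is why one norm can stand for both
pairs and functions.

\begin{lem}[Terms with a norm are reducible]\label{fund}
If $\nrm{p}_\rho=C$ and $x\sigma\in\Red_{\rho(x)}$ for all $x$ in the domain of
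$\rho$, then $p\sigma\in\Red_C$.
\end{lem}
\begin{proof}
Use induction on $p$. The claim is clear for $\tau$ and variables. For
applications and projections it follows from the inductive hypothesis and the
definition of $\Red$.

Otherwise $p$ is not neutral and $C=[A,B]$. The components of $p\sigma$ are in
$\SN$ by the inductive hypothesis and Lemma~\ref{cr}(1); for the body of an
abstraction, extend $\sigma$ by sending the bound variable to itself. Hence
$p\sigma\in\SN$. By Lemma~\ref{cr}(4) we need only check the root steps of
$(p\sigma).i$ and of $(p\sigma\;r)$ for $r\in\Red_A$.
\begin{itemize}
\item If $p=[x:p_1]q$, the only such step is $(p\sigma\;r)\crd(q\sigma)[r/x]$.
The result is in $\Red_B$ by the inductive hypothesis for $q$ and
$\sigma[x\mapsto r]$.
\item If $p=[p_1,p_2]$, the steps are $(p\sigma).i\crd p_i\sigma$. The inductive
hypothesis gives $p_1\sigma\in\Red_A$ and $p_2\sigma\in\Red_B$.
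\item If $p=\case{p_1}{p_2}$, then $A=[A_1,A_2]$ and the steps are
$(p\sigma\;r)\crd(p_i\sigma\;r.i)$. Here $p_i\sigma\in\Red_{[A_i,B]}$ by the
inductive hypothesis, and $r.i\in\Red_{A_i}$. So the result is in
$\Red_B$.\qedhere
\end{itemize}
\end{proof}

\begin{thm}[Strong normalization]\label{sn}
If $\Gamma\vdash a$, then there is no infinite reduction from $a$.
\end{thm}
\begin{proof}
By Lemma~\ref{typnorm}, $\er{a}$ has a norm $C$. Lemma~\ref{fund} with the
identity substitution gives $\er{a}\in\Red_C\subseteq\SN$. By Lemma~\ref{nu}, an
infinite reduction from $a$ would contain infinitely many $\beta$-steps. By
Lemma~\ref{sim}, it would erase to an infinite reduction from $\er{a}$.
\end{proof}

\subsection{Consistency}

An expression is \emph{normal} if it contains no redex. We need normal
expressions in one context only.

\begin{lem}[Normal expressions over $x:\tau$]\label{nf}
If $u$ is normal and $x:\tau\vdash u:t$, then $u$ appears in the left column
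below, and $t$ is congruent to an introduction of the kind shown on its right.
\begin{center}\normalfont
\begin{tabular}{l|l}
$u$&$t$\\\hline
$\tau$, $x$, $\neg x$&$\tau$\\
abstraction, case distinction&universal abstraction\\
protected definition&existential abstraction\\
product, sum&product\\
injection&sum
\end{tabular}
\end{center}
\end{lem}
\begin{proof}
For $u$ in the left column, the claim about $t$ follows by generation. By
Corollary~\ref{inj}, any type of such a $u$ then determines its row. We show by
induction on $u$ that it is in the left column. All introductions are, and $x$
is the only valid variable. The components of a negation or an elimination are
normal and valid in the same context, so the inductive hypothesis applies to
them.

If $u=\neg a$, then $a=x$, since $\neg\neg x$ and all negated introductions are
redexes. If $u=a.i$, then $a$ has an existential or a product type. So $a$ is a
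protected definition, a product, or a sum, and $u$ is a redex, which is
impossible. If $u=(a\,b)$, then $a$ has a universal type, so it is an
abstraction or a case distinction. In the latter case $b$ has a type congruent
to a sum, by generation and Corollary~\ref{inj}, so $b$ is an injection. Either
way $u$ is again a redex.
\end{proof}

\begin{thm}[Consistency]\label{cons}
No expression has type $[x:\tau]x$ in the empty context.
\end{thm}
\begin{proof}
If $\vdash a:[x:\tau]x$, then $x:\tau\vdash(a\,x):x$ by \rl{weak}, \rl{start},
and \rl{appl}. By Theorems~\ref{sn} and~\ref{sr}, $x:\tau\vdash u:x$ for some
normal $u$. By Lemma~\ref{nf}, $x$ is congruent to an introduction. This
contradicts Corollary~\ref{inj}.
\end{proof}

\section{Comparison to other proofs and possible extensions}\label{related}

\subsection{The original proof}
The only earlier proofs for \dcalc\ known to us are those of~\cite{Web20} and its
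extended version~\cite{Web18}. We keep their overall route to consistency, and we
keep Weber's norms, including the use of one norm for pairs and functions.

The main difference is the erasure. It replaces the context-indexed sets of
computable expressions, the closure proofs for their four conditions, and the
decomposition lemmas for reduction sequences on which those proofs rest. In our
argument closure under application and projection holds by definition, and
closure under negation is never needed. For confluence, Weber remarks that
parallel reduction could be adapted to \dcalc. Setting the negation steps apart
lets us use it unchanged, with no explicit substitutions, environments, or
definitional normal forms. Section~\ref{typing} is routine and is included to
make the proof complete. It avoids the context contraction lemma
of~\cite{Web20} by proving uniqueness of types by induction on the expression.

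\subsection{Sources of the techniques}
Norms for lambda-typed calculi go back to Nederpelt~\cite{Ned73}.
Guidi~\cite{Gui09,Gui19} combines norms, under the name of arities, with
reducibility candidates for the $\lambda\delta$ systems, which have neither sums
nor negation. Keeping an annotation in the discarded part of a redex, as we do
for protected definitions, is a device from the normalization proof for
LF~\cite{HHP93}. Translations that collapse a separately terminating class of
steps are also familiar; de Groote~\cite{dG02} treats permutative conversions in
this way. A nondeterministic target calculus is used by Geuvers, van der
Giessen, and Hurkens~\cite{GGH19}. Our contribution is the particular erasure and
core calculus, which bring \dcalc\ within reach of these methods.

\subsection{Negation axioms}
Like Weber's theorem, Theorem~\ref{cons} concerns the empty context. It does not
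extend to the additional axiom scheme $[y:[a+b]][z:\neg a]b$
of~\cite[Section~3.1]{Web20} if all instances are allowed. Take $a=\tau$ and
$b=[x:\tau]x$, and let $n$ be a variable declared with this instance as its
type. Since $\tau:\tau$ and $\neg\tau\eqv\tau$, the expression
$((n\;\injl{\tau}{b})\;\tau)$ has type $[x:\tau]x$. A consistency result for such
axioms must therefore restrict their instances.

\end{document}
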